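# OPTIMAL UNTUNED STEP SIZES FOR INCREMENTAL AND BROADCAST OPTIMIZATION OVER FIXED POINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of running Iiduka's incremental and broadcast algorithms with step sizes fixed in advance, without knowledge of the strong convexity modulus $\alpha$ or the Lipschitz constant $L$ of the gradients. The cost is measured by the burn-in time. This is the worst-case number of iterations needed to halve the initial error, up to an additive term that vanishes when the solution minimizes every agent's objective. For two or more agents and unrestricted dimension, we prove that some sequence of positive steps has burn-in time $O(L^p\alpha^{-q})$ for all $0<\alpha\le1\le L$ if and only if $p\ge 1/(a(1-a))$ and $q\ge1/(1-a)$ for some $a\in(0,1/2]$. The steps $(n+1)^{-a}$ attain these exponents. If $\alpha=1$ is known, the best bound valid for all large $L$ is $L^{4-(1+o(1))/(\log_2\ln L)^2}$, whereas tuned steps need $O(L)$ iterations. For random sequences, the optimal exponent of the geometric mean of the burn-in time is $e$. These lower bounds use quadratic objectives and projections onto polyhedral cones, and they do not require monotone steps.

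## 1. Introduction

The members of a peer-to-peer (P2P) storage system have to agree on an allocation while keeping their utility functions and constraints private. Iiduka [7] treated this task as the minimization of a sum of smooth, strongly convex functions over the common fixed points of firmly nonexpansive mappings. He gave an incremental algorithm and a broadcast algorithm for it, both related to the hybrid steepest descent method [12].

In these algorithms all agents use the same step $\mu\lambda_n$. The convergence proofs require $\mu$ to lie below a threshold determined by the agents' private constants. The discussion after [7, Theorem 4.1] notes this difficulty and resolves it: since $\lambda_n\to0$, every $\mu$ eventually gives admissible steps. The sequences suggested in [7] are $\lambda_n=(n+1)^{-a}$ with $0<a<1/2$.

We ask how long the agents then have to wait, and whether a different sequence could shorten the wait. Early steps that are too long can increase the error exponentially, and the later, shorter steps must undo that increase.

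This initial growth is known for particular sequences. It appears in the upper bounds of Bach and Moulines [3]. Yang, Li, Fatkhullin, and He [13] showed that it occurs for gradient descent with steps proportional to $n^{-1/2}$, using a smooth function on which the iterates first grow and then land in a flat region. Asymptotic rates of incremental methods with polynomially decaying steps are given in [6].

Lower bounds covering *all* predetermined sequences have concerned the case of known $L$. Arjevani and Shamir [2] showed that an unknown $\alpha$ then forces essentially linear dependence on $L/\alpha$. When both constants are known, the nonmonotone silver steps accelerate gradient descent [1] and its projected version [4], and their exponent is optimal for gradient descent with deterministic predetermined steps [8, 9]. Rules that react to observed values and gradients, as in [14], form a different model. We know of no earlier determination of the optimal complexity over all predetermined sequences when $L$ is unknown.

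Our results hold for both algorithms, with any fixed number $K\ge2$ of agents and no restriction on the dimension.

- With both constants unknown, we find every achievable pair of exponents of $L$ and $1/\alpha$ in the burn-in time. The sequences suggested in [7], together with the endpoint $a=1/2$, give exactly the Pareto optimal pairs (Theorem 4.1).
- With $\alpha=1$ known, the optimal exponent of $L$ remains $4$. We also find its second-order term, including the constant (Theorem 5.1).
- With $\alpha=1$ and a random sequence, the optimal exponent of the geometric mean of the burn-in time is $e$ (Theorem 5.2).

The upper bounds are short calculations of the kind found in [3]. The main work is a family of instances on which growth followed by slow recovery takes place however long and short steps are interleaved. This reduces the choice of steps to *online bidding*, whose optimal deterministic and randomized ratios are $4$ and $e$ [5]. After the reduction we adapt standard bidding arguments. A second-order term of the same form, and the shape of the sequence attaining it, occur in work of López-Ortiz and Schuierer [10] on searching rays.

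Section 2 recalls the algorithms and defines the burn-in time. Section 3 poses two step-size problems and proves the propositions needed for them. Sections 4 and 5 solve the problems. Section 6 treats examples, including ordinary gradient descent, and Section 7 concludes.

## 2. Preliminaries

Fix $K\ge2$. For $0<\alpha\le L$, an *instance* in $\mathcal P(\alpha,L)$ consists of a dimension $m$, an initial point $\boldsymbol x_0\in\mathbb R^m$, and a problem

$$\text{minimize }\sum_{i=1}^K f^{(i)}(\boldsymbol x)\quad\text{subject to }\boldsymbol x\in\bigcap_{i=1}^K\mathrm{Fix}\big(T^{(i)}\big)\ne\emptyset. \tag{2.1}$$

Each $f^{(i)}\colon\mathbb R^m\to\mathbb R$ is $\alpha$-strongly convex with $L$-Lipschitz gradient. Each $T^{(i)}\colon\mathbb R^m\to\mathbb R^m$ is firmly nonexpansive, that is,

$$\|T^{(i)}\boldsymbol x-T^{(i)}\boldsymbol y\|^2\le\langle \boldsymbol x-\boldsymbol y,T^{(i)}\boldsymbol x-T^{(i)}\boldsymbol y\rangle\qquad(\boldsymbol x,\boldsymbol y\in\mathbb R^m).$$

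The projection $P_C$ onto a nonempty closed convex set $C$ is an example. These are problems (4.1) and (5.1) of [7], with the operator of the broadcast scheme counted among the $K$ agents.

A *schedule* is any sequence $h=(h_n)_{n\ge0}$ of positive numbers. In [7], $h_n=\mu\lambda_n$.

**Algorithm 2.1** (incremental algorithm [7, Algorithm 4.1]). *Given $\boldsymbol x_n^{(0)}:=\boldsymbol x_n$, compute*

$$\boldsymbol x_n^{(i)}:=T^{(i)}\big(\boldsymbol x_n^{(i-1)}-h_n\nabla f^{(i)}(\boldsymbol x_n^{(i-1)})\big)\quad(i=1,\dots,K),\qquad \boldsymbol x_{n+1}:=\boldsymbol x_n^{(K)}.$$

**Algorithm 2.2** (broadcast algorithm [7, Algorithm 5.1]). *Given $\boldsymbol x_n$, compute*

$$\boldsymbol x_{n+1}:=\frac1K\sum_{i=1}^KT^{(i)}\big(\boldsymbol x_n-h_n\nabla f^{(i)}(\boldsymbol x_n)\big).$$

One of the two algorithms is fixed throughout. Put $\nu:=K$ for the first and $\nu:=1$ for the second.

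Let $\boldsymbol x^\star$ solve (2.1), and put $R:=\|\boldsymbol x_0-\boldsymbol x^\star\|$ and $G:=\max_i\|\nabla f^{(i)}(\boldsymbol x^\star)\|$. We study the time needed to achieve

$$\|\boldsymbol x_n-\boldsymbol x^\star\|\le \frac R2+\frac{2G}{\alpha}. \tag{2.2}$$

Without the last term, no bound uniform over $\mathcal P(\alpha,L)$ would exist. To see this, take $m=1$, $f^{(i)}(x)=\alpha(x-1)^2/2$, $T^{(i)}x=(1-\delta)x$ with $0<\delta<1$, and $x_0=1$. Then $x^\star=0$ and $R=G/\alpha=1$, while $x_n\to1$ as $\delta\to0$ for each fixed $n$. All our lower-bound instances have $G=0$.

The *burn-in time* $N_h(\alpha,L)$ is the supremum over $\mathcal P(\alpha,L)$ of the first $n$ at which (2.2) holds. We write $\overline N_h(\alpha,L)$ for the supremum of the first $n$ from which (2.2) holds permanently. Both may be infinite, both are nondecreasing in $L$, and $N_h\le\overline N_h$. The main theorems bound $N_h$ from below and $\overline N_h$ from above, so they apply to either notion.

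We write $t^+:=\max\{t,0\}$. Inequalities between vectors or matrices are entrywise.

## 3. Main Problems

### 3.1. Two unknown constants

The constant step $1/L$ gives $\overline N_h(\alpha,L)\le\lceil L/\alpha\rceil$, by Proposition 3.1 below. If the constants are private, one schedule has to serve for all their values.

**Problem 3.1.** *Find all $p,q>0$ for which there are a schedule $h$ and a constant $C$ such that*

$$N_h(\alpha,L)\le CL^p\alpha^{-q}\qquad(0<\alpha\le1\le L). \tag{3.1}$$

### 3.2. An unknown Lipschitz constant

The modulus $\alpha$ may be public, for instance when it comes from an agreed regularization term. We can then scale it to $1$.

**Problem 3.2.** *Find the slowest growth of $N_h(1,L)$, as $L\to\infty$, that a single deterministic or random schedule can guarantee.*

We prepare four propositions. The first two are routine.

**Proposition 3.1.** *Let $h$ be nonincreasing, and suppose that $B:=\#\{k:h_kL>1\}$ is finite. Then $\overline N_h(\alpha,L)\le n$ whenever $n\ge B$ and*

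$$\alpha\sum_{k=B}^{n-1}h_k\ge1+\sum_{k=0}^{B-1}\ln(2h_kL).$$

*This also holds for $K=1$.*

*Proof.* Put $g:=G/\alpha$, and let $\boldsymbol x'=T^{(i)}(\boldsymbol x-h_k\nabla f^{(i)}(\boldsymbol x))$. The standard Lipschitz estimate for a gradient step gives

$$\|\boldsymbol x'-\boldsymbol x^\star\|\le\max\{|1-h_k\alpha|,|1-h_kL|\}\,\|\boldsymbol x-\boldsymbol x^\star\|+h_k\alpha g.$$

Hence

$$\begin{aligned}\|\boldsymbol x'-\boldsymbol x^\star\|+g&\le2h_kL\,(\|\boldsymbol x-\boldsymbol x^\star\|+g)&&(k<B),\\ \|\boldsymbol x'-\boldsymbol x^\star\|-g&\le(1-h_k\alpha)(\|\boldsymbol x-\boldsymbol x^\star\|-g)&&(k\ge B).\end{aligned}$$

These bounds are preserved by averaging, and they apply $\nu$ times in each iteration. Thus, for every $l\ge n$, we have $\|\boldsymbol x_l-\boldsymbol x^\star\|\le g+e^{-\nu}(R+g)$, which implies (2.2). □

Some of our schedules violate condition (C3) of [7], which limits the variation of the steps. The next proposition shows that they still give convergence. Arguments of this type are familiar for hybrid steepest descent; see, e.g., [11].

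**Proposition 3.2.** *If $h_n\to0$ and $\sum_nh_n=\infty$, then $\boldsymbol x_n\to\boldsymbol x^\star$ on every instance.*

*Proof.* The preceding estimate for steps at most $1/L$ shows that all points and gradients computed by the agents are bounded. If agent $i$ has input $\boldsymbol x$ and output $\boldsymbol x'$ in iteration $n$, firm nonexpansivity gives

$$\|\boldsymbol x'-\boldsymbol x^\star\|^2\le\|\boldsymbol x-\boldsymbol x^\star\|^2-\|\boldsymbol x-\boldsymbol x'\|^2-2h_n\langle\nabla f^{(i)}(\boldsymbol x),\boldsymbol x'-\boldsymbol x^\star\rangle.$$

Let $\Delta_n^2$ be the sum of the $K$ terms $\|\boldsymbol x-\boldsymbol x'\|^2$. Every input and output lies within $K\Delta_n$ of $\boldsymbol x_n$. Put $F:=\sum_if^{(i)}$ and $E_n:=\|\boldsymbol x_n-\boldsymbol x^\star\|^2$. For some constant $C$, we obtain $\|\boldsymbol x_n-T^{(i)}\boldsymbol x_n\|\le C(\Delta_n+h_n)$ and

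$$E_{n+1}\le E_n-\frac\nu K\Gamma_n,\qquad \Gamma_n:=\Delta_n^2+2h_n\langle\nabla F(\boldsymbol x_n),\boldsymbol x_n-\boldsymbol x^\star\rangle-Ch_n\Delta_n.$$

Fix $\varepsilon>0$. There is $c>0$ such that $\Gamma_n\ge ch_n$ for all large $n$ with $E_n\ge\varepsilon$. Otherwise $\limsup\Gamma_n/h_n\le0$ along a subsequence of such indices. Along it $\Delta_n\to0$, so it has a feasible cluster point $\bar{\boldsymbol x}\ne\boldsymbol x^\star$ with $\langle\nabla F(\bar{\boldsymbol x}),\bar{\boldsymbol x}-\boldsymbol x^\star\rangle\le0$. By convexity, this contradicts $F(\bar{\boldsymbol x})>F(\boldsymbol x^\star)$.

Since $\sum_nh_n=\infty$, it follows that $E_n<\varepsilon$ infinitely often. For large $n$, the sequence decreases whenever $E_n\ge\varepsilon$, and it always satisfies $E_{n+1}\le E_n+O(h_n)$. Hence $\limsup E_n\le\varepsilon$. □

We now construct the basic hard instance. Given $r>0$, call a step *long* if it exceeds $1/r$, and *short* otherwise. Put

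$$B_r(n):=\#\{k<n:h_k>1/r\},\qquad A_r(n):=\sum_{k<n,\ h_k\le1/r}h_k.$$

**Proposition 3.3.** *Let $r\ge4$, $2\le\sigma\le r/2$, and $\xi,\eta\ge0$. There is an instance in $\mathcal P(1,256r^2/\sigma)$ on $\mathbb R^4$, with quadratic objectives, projections onto polyhedral cones, $\boldsymbol x^\star=\boldsymbol 0$, $G=0$, and $\boldsymbol x_0=(\xi,\eta,0,0)$, such that, for every schedule and every $n$,*

$$\|\boldsymbol x_n\|\ge\xi\exp\big(\nu[B_r(n)-2\sigma A_r(n)]\big),\qquad \|\boldsymbol x_n\|\ge\eta\exp\big(-4\nu A_r(n)\big). \tag{3.2}$$

*Moreover, if $l\le n$ and $B_r(l)\ge1$, then*

$$\|\boldsymbol x_n\|\ge\xi r^{-1/2}\exp\big(\nu[B_r(l)-1-2\sigma A_r(l)-4A_r(n)]\big). \tag{3.3}$$

We call this instance a *block*. Long steps enlarge its first coordinate and pass a fraction of it to the second coordinate, which only short steps can reduce.

*Proof.* Write points as $(\boldsymbol y,\boldsymbol z)\in\mathbb R^2\times\mathbb R^2$. Set

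$$D:=\mathrm{diag}(\sigma,2),\quad \boldsymbol w:=(1,r^{-1/2})^T,\quad \boldsymbol v:=10r\boldsymbol w-D\boldsymbol w,\quad\Lambda:=1+250r^2/\sigma.$$

Then $9r\boldsymbol w\le\boldsymbol v\le10r\boldsymbol w$. For a unit vector $\boldsymbol u\in\mathbb R^2$, define

$$f_{\boldsymbol u}(\boldsymbol y,\boldsymbol z):=\tfrac12\langle \boldsymbol y,D\boldsymbol y\rangle+\langle\boldsymbol v,\boldsymbol y\rangle\langle\boldsymbol u,\boldsymbol z\rangle+\tfrac\Lambda2\|\boldsymbol z\|^2,$$

$$C_{\boldsymbol u}:=\{(\boldsymbol y,t\boldsymbol u):t\in\mathbb R,\ \langle\boldsymbol w,\boldsymbol y\rangle+t\ge0\}.$$

In suitable orthonormal coordinates, the Hessian of $f_{\boldsymbol u}$ is the direct sum of $\begin{pmatrix}D&\boldsymbol v\\ \boldsymbol v^T&\Lambda\end{pmatrix}$ and $(\Lambda)$. Its eigenvalues are at least $1$ by the Schur complement criterion, because

$$\frac{v_1^2}{\sigma-1}+v_2^2\le\frac{200r^2}{\sigma}+100r\le\Lambda-1.$$

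They are at most the trace of the first summand, which is $\sigma+2+\Lambda\le256r^2/\sigma$.

*One agent's update.* Put $\theta:=1/(1+\|\boldsymbol w\|^2)\in[1/3,1/2]$. For a step $s>0$, define

$$M(s):=\mathrm{Id}-sD+\theta(10rs-1)^+\boldsymbol w\boldsymbol w^T.$$

If $s\le1/r$, then $2s\le\sigma s\le1/2$, so

$$M(s)\ge\mathrm{diag}(e^{-2\sigma s},e^{-4s}). \tag{3.4}$$

If $s>1/r$, then $\theta(10rs-1)\ge3rs$, so

$$M(s)_{11}\ge1+\tfrac52rs\ge e,\qquad M(s)_{22}\ge1+s,\qquad M(s)_{12}=M(s)_{21}\ge r^{-1/2}. \tag{3.5}$$

In particular, $M(s)\ge0$ for every $s>0$.

Let $\boldsymbol y\ge\boldsymbol 0$ and $\boldsymbol z\perp\boldsymbol u$. A gradient step of size $s$ for $f_{\boldsymbol u}$ sends $(\boldsymbol y,\boldsymbol z)$ to $(\boldsymbol y',t'\boldsymbol u+(1-s\Lambda)\boldsymbol z)$, where

$$\boldsymbol y'=(\mathrm{Id}-sD)\boldsymbol y,\qquad t'=-s\langle\boldsymbol v,\boldsymbol y\rangle,\qquad \langle\boldsymbol w,\boldsymbol y'\rangle+t'=(1-10rs)\langle\boldsymbol w,\boldsymbol y\rangle.$$

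Projection onto $C_{\boldsymbol u}$ removes $(1-s\Lambda)\boldsymbol z$ and adds $\theta(10rs-1)^+\langle\boldsymbol w,\boldsymbol y\rangle(\boldsymbol w,1)$ to $(\boldsymbol y',t')$. The result is

$$(M(s)\boldsymbol y,\ t\boldsymbol u),\qquad t=\begin{cases}-s\langle\boldsymbol v,\boldsymbol y\rangle&(10rs\le1),\\-\langle\boldsymbol w,M(s)\boldsymbol y\rangle&(10rs>1).\end{cases} \tag{3.6}$$

*One iteration.* We assign functions and mappings so that, by induction,

$$\boldsymbol x_n=(\boldsymbol y_n,\boldsymbol 0),\qquad \boldsymbol y_{n+1}\ge M(h_n)^\nu\boldsymbol y_n\ge\boldsymbol 0. \tag{3.7}$$

For Algorithm 2.2, give agent $i$ the pair $(f_{\boldsymbol u_i},P_{C_{\boldsymbol u_i}})$, where $\boldsymbol u_i:=(\cos(2\pi i/K),\sin(2\pi i/K))$. The number $t$ in (3.6) is the same for all agents, and $\sum_i\boldsymbol u_i=\boldsymbol 0$. Averaging proves (3.7).

For Algorithm 2.1, give each agent $i<K$ the pair $(f_{\boldsymbol u_i},P_{C_{\boldsymbol u_i}})$, where now $\boldsymbol u_i$ alternates between $(1,0)$ and $(0,1)$. Give agent $K$ the function $f_{\boldsymbol u_{K-1}}$ and the projection onto $\{\boldsymbol z=\boldsymbol 0\}$. Formula (3.6) applies successively to the first $K-1$ agents. They produce $(\hat{\boldsymbol y},t\boldsymbol u_{K-1})$ with $\hat{\boldsymbol y}=M(h_n)^{K-1}\boldsymbol y_n$. Agent $K$ then returns $(\boldsymbol y_{n+1},\boldsymbol 0)$, where

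$$\boldsymbol y_{n+1}=(\mathrm{Id}-h_nD)\hat{\boldsymbol y}-h_nt\boldsymbol v.$$

If $10rh_n\le1$, then $t\le0$. Otherwise $t=-\langle\boldsymbol w,\hat{\boldsymbol y}\rangle$ and $h_n\boldsymbol v\ge\theta(10rh_n-1)\boldsymbol w$. In both cases $\boldsymbol y_{n+1}\ge M(h_n)\hat{\boldsymbol y}$, which proves (3.7).

In either construction the origin belongs to every cone and minimizes every objective. Thus $\boldsymbol x^\star=\boldsymbol 0$ and $G=0$.

*The estimates.* Keep only the diagonal entries in (3.4) and (3.5). Then (3.7) bounds the first and second coordinates of $\boldsymbol y_n$ from below by the two expressions in (3.2).

For (3.3), let $k<l$ be the index of the last long step before $l$. The first coordinate of $\boldsymbol y_k$ is at least $\xi\exp(\nu[B_r(l)-1-2\sigma A_r(l)])$. By (3.5), $(M(h_k)^\nu)_{21}\ge r^{-1/2}$. Between times $k+1$ and $n$, the second coordinate retains at least the fraction $\exp(-4\nu A_r(n))$ of its value. Multiplying these three bounds gives (3.3). □

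Next we combine blocks at all dyadic scales. Put

$$r_j:=2^j,\qquad\sigma_j:=\frac{2^j}{8j^2},\qquad L_j:=\frac{256r_j^2}{\sigma_j}=2^{11}j^22^j.$$

Fix $j_0\ge3$ such that $\sigma_j\ge10\nu j$ for all $j\ge j_0$. Block $j$ has parameters $(r_j,\sigma_j)$. Its initial data are $(\xi,\eta)=(0,3/4)$ for $j=j_0$ and $(\xi,\eta)=(2^{-j/2},0)$ for $j>j_0$.

For $I\ge j_0$, let $Q_I$ be the direct sum of blocks $j_0,\dots,I$: each agent adds its objectives and projects onto the product of its cones. Then $Q_I\in\mathcal P(1,L_I)$, its dimension is $O(\ln L_I)$, and $R\le1$. The instance does not depend on the schedule, and its blocks evolve independently. Define

$$t_I:=\inf\{n:\|\boldsymbol x_n\|\le1/2\text{ on }Q_I\},\qquad A(n):=A_{r_{j_0}}(n).$$

The time $t_I$ is nondecreasing in $I$, and $1\le t_I\le N_h(1,L_I)$. When $t_I<\infty$, put $S_I:=A(t_I)$.

**Proposition 3.4.** *Suppose that $t_I<\infty$. Then $S_I\ge1/(10\nu)$, and there is $J>I$ such that $t_I\ge\sigma_JS_I$ and, if $t_J<\infty$, also $S_J\ge\sigma_JS_I$.*

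*Proof.* Applying (3.2) to block $j_0$ gives $S_I\ge\ln(3/2)/(4\nu)\ge1/(10\nu)$.

The steps counted in $S_I$ lie in the intervals $(2^{-j},2^{1-j}]$ with $j>j_0$. Since $\sum_{j>j_0}2/j^2<1$, the steps in one interval, with index $J$, have sum at least $2S_I/J^2$. Put $W:=\sigma_JS_I$, so that $W\ge J$. Counting these steps gives

$$t_I\ge B_{r_J}(t_I)\ge2^JS_I/J^2=8W.$$

Apply (3.3) with $l=t_I$, and use $A_{r_J}\le A$. At every time $n\ge t_I$, the norm of the iterate in block $J$ is at least

$$2^{-J}\exp\big(\nu[6W-1-4A(n)]\big)\ge\exp\big(4\nu[W-A(n)]\big). \tag{3.8}$$

At $n=t_I$ this is at least $1$. Block $J$ therefore cannot belong to $Q_I$, so $J>I$ and $t_J\ge t_I$. If $t_J<\infty$, then (3.8) at $n=t_J$ forces $S_J\ge W$. □

Suppose now that every $t_I$ is finite. Starting from $I_0:=j_0$, Proposition 3.4 gives indices $I_0<I_1<\cdots$. With $b_k:=\ln\sigma_{I_k}$ and $s_k:=\ln S_{I_k}$, we have

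$$s_{k+1}\ge s_k+b_{k+1},\qquad \ln t_{I_k}\ge s_k+b_{k+1},\qquad\ln L_{I_k}=b_k+O(\ln b_k). \tag{3.9}$$

Both $b_k$ and $s_k$ increase to infinity. This is the connection with online bidding, in which one pays the sum of one's bids until a bid passes an unknown target. Here the target is approximately $\ln L$, the bids are the $b_k$, and the payment is the logarithm of the burn-in time.

For large $k$, put $\gamma_k:=(s_k+b_{k+1})/s_k>1$. Since $b_k/s_k\le b_k/(s_{k-1}+b_k)=1-1/\gamma_{k-1}$, (3.9) yields

$$\gamma_k\le\frac{\ln t_{I_k}}{s_k}\le\frac{\ln t_{I_k}}{b_k}\Big(1-\frac1{\gamma_{k-1}}\Big). \tag{3.10}$$

## 4. Step Sizes under Two Unknown Constants

This section solves Problem 3.1.

**Theorem 4.1.** *Fix $K\ge2$, either algorithm, and $p,q>0$. A schedule satisfying (3.1) for some $C$ exists if and only if*

$$p\ge\frac1{a(1-a)}\quad\text{and}\quad q\ge\frac1{1-a}\quad\text{for some }a\in(0,1/2]. \tag{4.1}$$

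*For such an $a$ and every $\mu>0$, the schedule $h_n=\mu(n+1)^{-a}$ satisfies (3.1) even with $\overline N_h$ in place of $N_h$, with $C$ depending only on $a$ and $\mu$.*

On $(0,1/2]$, the first exponent decreases with $a$ and the second increases. Hence each sequence suggested in [7] is Pareto optimal: no schedule improves one of its exponents without worsening the other. The smallest possible exponent of $L$ is $4$, attained at $a=1/2$.

*Proof.* Let $h_n=\mu(n+1)^{-a}$ with any $a\in(0,1)$, and put $X:=(\mu L)^{1/a}$. In Proposition 3.1 we have $B\le X$ and

$$\sum_{k<B}\ln(2h_kL)=B\ln2+a\ln\frac{X^B}{B!}\le2X.$$

For $n\ge2X$, we have $\sum_{k=B}^{n-1}h_k\ge\mu n^{1-a}/2$. Therefore

$$\overline N_h(\alpha,L)\le\left\lceil\max\left\{2X,\Big(\frac{2+4X}{\mu\alpha}\Big)^{1/(1-a)}\right\}\right\rceil\le C\Big(\frac{L^{1/a}}{\alpha}\Big)^{1/(1-a)} \tag{4.2}$$

for $\alpha\le1\le L$. This proves sufficiency.

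Conversely, let $h$ be any schedule satisfying (3.1). Then $t_I\le CL_I^p$ for every $I$, so (3.9) applies and

$$\limsup_{k\to\infty}\frac{\ln t_{I_k}}{b_k}\le p. \tag{4.3}$$

For $0<\alpha\le1$, take the block with $r=r_{j_0}/\alpha$, $\sigma=r/2$, and $(\xi,\eta)=(0,1)$, and multiply its objectives by $\alpha$. The resulting instance belongs to $\mathcal P(\alpha,512r_{j_0})$. Running $h$ on it is the same as running $\alpha h$ on the original block. The step $\alpha h_k$ is short exactly when $h_k\le1/r_{j_0}$, so (3.2) gives

$$\|\boldsymbol x_n\|\ge\exp(-4\nu\alpha A(n)).$$

By (3.1), there is therefore an $n\le C_1\alpha^{-q}$ with $A(n)\ge\ln2/(4\nu\alpha)\ge1/(6\nu\alpha)$. Here $C_1$ does not depend on $\alpha$.

Choose $\alpha:=1/(12\nu S_I)$, which is at most $1$ by Proposition 3.4. Then $A(n)\ge2S_I>A(t_I)$, so $t_I<n\le C_1(12\nu S_I)^q$. Consequently,

$$\limsup_{k\to\infty}\frac{\ln t_{I_k}}{s_k}\le q. \tag{4.4}$$

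Let $\gamma:=\limsup_k\gamma_k$. From (3.10), (4.3), and (4.4),

$$1\le\gamma\le q,\qquad\gamma\le p(1-1/\gamma).$$

In particular, $\gamma>1$. Thus $a:=1-1/\gamma$ lies in $(0,1)$ and satisfies both inequalities in (4.1). If $a>1/2$, then $p\ge4$ and $q\ge2$, so we may replace $a$ by $1/2$. □

## 5. Step Sizes under an Unknown Lipschitz Constant

This section solves Problem 3.2. Relation (3.9) turns a schedule into a sequence of bids. The following construction goes in the other direction.

**Schedule 5.1** (staircase schedule). *Given $2\le\beta_1<\beta_2<\cdots$ with $\beta_j\to\infty$, set $n_0:=0$ and*

$$n_j:=n_{j-1}+\big\lceil(n_{j-1}+1)\beta_je^{\beta_j}\big\rceil,\qquad h_n:=e^{-\beta_j}\quad(n_{j-1}\le n<n_j).$$

These steps tend to zero and have infinite sum. By Proposition 3.2, they give convergence on every instance.

For $\alpha=1$ and $L=e^{\beta_j}$, Proposition 3.1 applies with $B=n_{j-1}$ and $n=n_j$, because $\ln(2h_kL)\le\beta_j$ for every $k$. Also, $n_j+1\le2\beta_je^{\beta_j}(n_{j-1}+1)$. Hence

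$$\ln\overline N_h(1,L)\le\sum_{i=1}^j\big(\beta_i+\ln(2\beta_i)\big)\qquad(0\le\ln L\le\beta_j). \tag{5.1}$$

For large $L$, write $\omega(L):=(\log_2\ln L)^{-2}$.

**Theorem 5.1.** *Fix $K\ge2$ and either algorithm.*

(i) *For every schedule and every $c>1$, there are arbitrarily large $L$ with $N_h(1,L)>L^{4-c\,\omega(L)}$.*

(ii) *There is a staircase schedule such that, for every $c<1$, we have $\overline N_h(1,L)\le L^{4-c\,\omega(L)}$ for all large $L$.*

Knowing $\alpha$ therefore leaves the exponent $4$ unchanged. Part (i) cannot be asserted for all large $L$: for rapidly increasing $\beta_j$, (5.1) gives burn-in time at most $L^{1+o(1)}$ at the particular values $L=e^{\beta_j}$.

*Proof.* (i) Suppose that $N_h(1,L)\le L^{4-c\,\omega(L)}$ for all large $L$. Then every $t_I$ is finite, and (3.9) gives

$$\frac{\ln t_{I_k}}{b_k}\le4-\frac{c+o(1)}{(\log_2b_k)^2}. \tag{5.2}$$

By (3.10), we eventually have $\gamma_k\le4(1-1/\gamma_{k-1})\le\gamma_{k-1}$. The limit $\gamma\ge1$ satisfies $\gamma\le4(1-1/\gamma)$, so $\gamma=2$. It follows that

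$$b_{k+1}=(1-1/\gamma_k)(s_k+b_{k+1})\le(2+o(1))b_k,$$

and hence $\log_2b_k\le(1+o(1))k$. Fix $c'\in(1,c)$. For large $k$, the right side of (5.2) is at most $4-c'/k^2$.

Put $\delta_k:=\gamma_k-2$, which is eventually nonnegative. Since $1-1/\gamma_{k-1}\ge1/2$, (3.10) gives

$$\delta_k\le\frac{2\delta_{k-1}}{2+\delta_{k-1}}-\frac{c'}{2k^2} \tag{5.3}$$

for large $k$. In particular, $\delta_{k-1}-\delta_k\ge1/(2k^2)$. Summing gives $\delta_k\ge1/(2k+2)$. Thus $d_k:=1/\delta_k$ is defined, and $\ell:=\liminf_kd_k/k$ is finite.

Take reciprocals in (5.3), using $1/(x-y)\ge1/x+y/x^2$ for $0\le y<x$. We obtain

$$d_k\ge d_{k-1}+\frac12+\frac{c'}2\Big(\frac{d_{k-1}}k\Big)^2.$$

Therefore $\ell\ge\liminf_k(d_k-d_{k-1})\ge(1+c'\ell^2)/2$. No real $\ell$ satisfies this inequality when $c'>1$, which is a contradiction.

(ii) Take $\beta_j:=2^j\sqrt j-2^{j-1}\sqrt{j-1}$. This sequence increases from $\beta_1=2$, and $\beta_j\sim2^{j-1}\sqrt j$. Moreover,

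$$4\beta_j-\sum_{i=1}^{j+1}\beta_i=2^{j+1}\big(2\sqrt j-\sqrt{j-1}-\sqrt{j+1}\big)=(1+o(1))\frac{\beta_j}{j^2}.$$

If $\beta_j<\ln L\le\beta_{j+1}$, then $\log_2\ln L\sim j$, and (5.1) gives

$$\ln\overline N_h(1,L)\le\Big(4-\frac{1+o(1)}{j^2}\Big)\beta_j+O(j^2)\le\big(4-(1+o(1))\omega(L)\big)\ln L.\qquad\square$$

The agents could also draw their common schedule at random before starting.

**Theorem 5.2.** *Fix $K\ge2$ and either algorithm.*

(i) *Every random schedule satisfies $\limsup_{I\to\infty}\mathbb E[\ln t_I]/\ln L_I\ge e$. In particular,*

$$\limsup_{L\to\infty}\frac{\mathbb E[\ln N_h(1,L)]}{\ln L}\ge e.$$

(ii) *There is a random staircase schedule with $\mathbb E[\ln\overline N_h(1,L)]\le e\ln L+O((\ln\ln L)^2)$ as $L\to\infty$.*

The instances $Q_I$ in (i) are fixed before the schedule is drawn.

*Proof.* (i) Suppose that the first upper limit is less than some $p<e$. Then, almost surely, every $t_I$ is finite. The number $b_0=\ln\sigma_{j_0}>0$ is deterministic. For $y\ge b_0$, let $I(y)$ be the least $I\ge j_0$ with $\ln\sigma_I\ge y$, and put $\Psi(y):=\ln(10\nu t_{I(y)})$. Since $\ln L_{I(y)}\sim y$, there is a constant $C$ such that

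$$\mathbb E[\Psi(y)]\le py+C\qquad(y\ge b_0). \tag{5.4}$$

Fix an outcome for which every $t_I$ is finite. If $b_k\le y<b_{k+1}$, then $I(y)\ge I_k$. Hence (3.9) and $s_0\ge-\ln(10\nu)$ show that

$$\Psi(y)\ge\sum_{k:\,b_k\le y}b_{k+1}.$$

Using $x\ge e\ln x$, we obtain, for $Y\ge b_0$,

$$\int_{b_0}^Y\frac{\Psi(y)}{y^2}\,dy+\frac{\Psi(Y)}Y\ge\sum_{k:\,b_k\le Y}\frac{b_{k+1}}{b_k}\ge e\ln\frac Y{b_0}.$$

By (5.4), the left side has expectation at most $p\ln Y+O(1)$. Letting $Y\to\infty$ contradicts $p<e$.

(ii) Take $\beta_j:=e^{j+U}$, where $U$ is uniform on $[0,1)$. For large $L$, the least $\beta_j\ge\ln L$ equals $e^V\ln L$, with $V$ uniform on $[0,1)$. For this $j$,

$$\mathbb E\Big[\sum_{i\le j}\beta_i\Big]\le\frac e{e-1}\,\mathbb E[e^V]\ln L=e\ln L.$$

The remaining terms in (5.1) sum to $O((\ln\ln L)^2)$. □

## 6. Examples

### 6.1. Polynomially decaying steps

For fixed $\mu>0$ and $0<a<1$, the schedule $h_n=\mu(n+1)^{-a}$ satisfies

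$$N_h(1,L)=\Theta\big(L^{1/(a(1-a))}\big)\qquad(L\to\infty).$$

The upper bound is (4.2). For the lower bound, take the block with $r=L/512$, $\sigma=r/2$, and $(\xi,\eta)=(1,0)$. The long steps come first, and their number $B$ is at least $(\mu r)^{1/a}-1$. By (3.2), $\|\boldsymbol x_n\|\ge1$ for $n\le B$. At a later time with $\|\boldsymbol x_n\|\le1/2$, (3.3) with $l=B$ gives

$$B-1-\ln r\le4A_r(n)\le\frac{4\mu n^{1-a}}{1-a},$$

as required.

The experiments in [7] use $a=0.45$. This gives the Pareto optimal pair $(p,q)=(400/99,20/11)\approx(4.04,1.82)$.

### 6.2. Gradient descent

In this subsection we take $K=1$ and allow only $T^{(1)}=\mathrm{Id}$. Both algorithms become gradient descent, and $G=0$. The same exponents are optimal among nonincreasing schedules.

**Theorem 6.1.** *For gradient descent and $p,q>0$, a nonincreasing schedule satisfying (3.1) for some $C$ exists if and only if (4.1) holds.*

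*Proof.* Sufficiency follows from (4.2), which also holds for $K=1$.

For necessity we may assume $h_0\le1/2$. Indeed, multiplying the steps by a constant in $(0,1)$ is equivalent to scaling the objective, and changes only $C$ in (3.1). Put

$$H(n):=\sum_{k<n}h_k,\qquad s:=\limsup_{n\to\infty}\frac{\ln H(n)}{\ln n}\le1.$$

For $f(x)=\alpha x^2/2$ and $x_0=1$, we have $x_n\ge e^{-2\alpha H(n)}$. Thus $H(n)\ge\ln2/(2\alpha)$ whenever $n\ge C\alpha^{-q}$. It follows that $s\ge1/q$.

For $r\ge1$, consider

$$f(x,y):=2rx^2+\tfrac12y^2+\tfrac12\big((x-y)^+\big)^2,\qquad(x_0,y_0)=(1,0).$$

This instance belongs to $\mathcal P(1,4r+2)$, and its minimizer is the origin. The iteration is

$$x_{k+1}=(1-4rh_k)x_k-h_k(x_k-y_k)^+,\qquad y_{k+1}=(1-h_k)y_k+h_k(x_k-y_k)^+.$$

Hence $y_k\ge0$ and $y_{k+1}\ge\max\{e^{-2h_k}y_k,\ h_kx_k\}$. Let $B:=\#\{k:h_k>1/r\}$. Induction gives $(-1)^kx_k\ge3^k$ for $k\le B$. The first time $\tau$ at which the error is halved therefore satisfies $B<\tau\le C(4r+2)^p$.

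If $B\ge2$, use the even index $k\in\{B-2,B-1\}$ to obtain $y_\tau\ge3^{B-2}r^{-1}e^{-2H(\tau)}$. Thus, whether or not $B\ge2$,

$$B\le2+\ln r+2H(\tau)\le r^{ps+o(1)}\qquad(r\to\infty).$$

Monotonicity now gives $h_n\le n^{-1/(ps)+o(1)}$. Summing, and using $s>0$, yields $s\le1-1/(ps)$. So $a:=1-s$ lies in $(0,1)$ and satisfies both inequalities in (4.1). As before, it can be replaced by $1/2$ if it exceeds $1/2$. □

**Remark 6.1.** Theorem 5.1(i) fails for gradient descent. Put $\vartheta:=\log_{1+\sqrt2}2$. By [1], for each $\kappa>1$ there is a list of $O(\kappa^\vartheta)$ steps in $(0,1]$ that halves the error for every $1$-strongly convex function with $\kappa$-Lipschitz gradient.

Let $\kappa_j:=2^{2^j}$ and $n_0:=0$. In phase $j$, repeat the list for $\kappa_j$ exactly $1+n_{j-1}\log_2\kappa_j$ times, and let $n_j$ be the total number of steps so far. If $L\le\kappa_j$, each step before phase $j$ multiplies the error by at most $\kappa_j$, so $N_h(1,L)\le n_j$. The recursion gives $n_j\le\kappa_j^{2\vartheta+o(1)}$. Choosing $j$ with $\kappa_{j-1}<L\le\kappa_j$, we obtain $N_h(1,L)\le L^{4\vartheta+o(1)}$, and $4\vartheta<3.15$. Thus the lower bound for arbitrary schedules in Theorem 5.1 cannot be obtained from gradient descent alone.

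## 7. Conclusion

The algorithms of [7] converge without tuning, but for every deterministic schedule their worst-case burn-in time is at least $L^{4-o(1)}$ for arbitrarily large $L$. We determined the full trade-off between the exponents of $L$ and $1/\alpha$ and found that the sequences suggested in [7] are already Pareto optimal. For known $\alpha$, we obtained the second-order term of the exponent and the optimal exponent $e$ for the geometric mean under randomization.

The lower bounds concern the general problem (2.1), not the particular storage utilities in [7]. They apply to a common schedule chosen in advance. They do not cover methods that share estimates of $L$, adapt their steps to the iterates, or restart from a stored point.
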